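# Pinsker's Bound for a Diffusion Steered by the Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of the invariant density $f$ of a scalar diffusion with unit diffusion coefficient is estimated in $L^2(\mathbb R)$ by an observer who may add a nonanticipating control to the unknown trend. We prove that no control of finite energy improves Pinsker's constant. On the other hand, an unbounded control that does not depend on the trend yields exactly Gaussian white noise data. With it, Pinsker's bound is attained without mixing assumptions on Sobolev classes of smoothness $k+1$ with a bounded $p$th moment, provided that $p>(2k+3)/(2k+1)$. For the trend, under the $f^2$-weighted loss, $p>(2k+3)/(4k+4)$ suffices. Both thresholds are sharp, and the minimax rates below them are found. With bounded controls, these classes admit no uniformly consistent estimator.

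**AMS Subject Classification:** 62M05, 62G07, 62G20, 62L05.

**Key words:** controlled diffusion, invariant density, derivative estimation, sequential design, local time, Pinsker's constant.

## 1. Introduction

Let the process $X$ satisfy

$$dX_t=[S(X_t)+u_t]\,dt+dW_t,\qquad 0\le t\le T. \tag{1}$$

Here $W$ is a standard Wiener process, $S$ is an unknown trend, and $u$ is a known force which the observer chooses from the past of $X$. We write $S=S_f=f'/(2f)$, where $f$ belongs to the set $\mathcal F$ of positive $C^1$ probability densities on $\mathbb R$. For $u=0$ the process is ergodic with invariant density $f$. The initial value has density $f$ and is independent of $W$.

The passive experiment $u=0$ has been studied in detail. Efficient estimators of $f$ are given in [13]. Dalalyan and Kutoyants [6] considered the estimation of $f'$ on subsets of the ellipsoid

$$\Sigma(k,R)=\{f\in\mathcal F:\ \|f^{(k+1)}\|^2\le R\},$$

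where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. Let $\xi$ have density $f$ and distribution function $F$, and put $H_x=(\mathbf 1_{(x,\infty)}-F)/f$. Their class $\Sigma_D$ is defined by requiring that, for all $B>B_0$,

$$B^2\!\int_{|x|>B}\!f'^2,\qquad B^{-2}\!\int_{|x|<B}\!f'(x)^2\,\mathbf E\Big(\int_0^\xi H_x\Big)^2dx,\qquad \int f'(x)^2\,\mathbf EH_x(\xi)^2dx \tag{2}$$

stay below $D$. For $k\ge2$ they proved that the minimax risk, multiplied by $T^\gamma$, tends to Pinsker's constant [16] when $T\to\infty$ and then $D\to\infty$. The exponent and the constant are

$$\gamma=\frac{2k}{2k+1},\qquad P(k,R)=(2k+1)\Big(\frac{\pi(k+1)(2k+1)}{4k}\Big)^{-\gamma}R^{1-\gamma}.$$

Sharp local results for the trend were deduced from estimators of $f'$ in [4, 5]. These works, like later ones such as [1], impose quantitative ergodicity conditions.

The last two conditions in (2) guarantee that the path travels well enough between the regions which carry mass. This suggests letting the observer decide where the path goes. Can steering lower the constant of [6]? Can it make conditions (2) unnecessary?

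The first answer is no (Section 2), for a reason specific to this target. If the path spends time $\ell(x)dx$ near $x$, the noise in $f'=2Sf$ has total intensity $4\int f^2/\ell$. This is at least $4/T$, with equality for $\ell=Tf$, which is the allocation that the free process makes by itself. For the density $f(x)$, in contrast, steering strictly improves the efficiency bound (Section 5).

The second answer is yes: a moment bound is enough (Sections 3 and 4). The difficulty is that smoothness of $f$ gives no bound on $S$ where $f$ is small. The observer must therefore cross, and measure, barriers of unknown and unlimited steepness within a fixed time. We also find that the trend needs fewer moments than $f'$, so the two problems are no longer equivalent.

Pinsker-type bounds for sequential designs in regression are due to Golubev [12] and Efromovich [9]. There the design points can be placed directly. Biasing forces are standard in molecular simulation [14], and the best time-independent bias for a known potential is studied in [3]. Estimation in the service of a control cost is considered, for example, in [2]. We know of no earlier sharp nonparametric minimax result over the controls in (1).

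We now fix the notation. A *control* is a progressively measurable functional of $X$ such that, for each $f$ under consideration, (1) has a weak solution with $\int_0^Tu_t^2dt<\infty$ almost surely. The law $\mathbf P_f$ of this solution is unique [15, Ch. 7]. A bounded change of $S$ gives an equivalent law by Girsanov's formula. For $\Sigma\subset\mathcal F$ put

$$\mathcal R_T(\Sigma)=\inf_{u,\bar\vartheta}\sup_{f\in\Sigma}\mathbf E_f\|\bar\vartheta-f'\|^2,\qquad \mathcal R^{\rm tr}_T(\Sigma)=\inf_{u,\bar S}\sup_{f\in\Sigma}\mathbf E_f\|2f(\bar S-S_f)\|^2,$$

the infima being over all controls and estimators. Up to the factor 4, the second loss is that of [4, 5]. We use the neighbourhoods

$$V_\delta(f_0)=\{f\in\mathcal F:\ |f/f_0-1|+|S_f-S_{f_0}|\le\delta\ \text{ on }\mathbb R\}.$$

The letters $C,c$ denote positive constants independent of $T$, $f$ and the control.

Fix an integer $k\ge1$ and $p,M>0$. Our parameter space is

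$$\Sigma_p=\Big\{f\in\Sigma(k,R):\ \int|x|^pf(x)\,dx\le M\Big\}.$$

Any density with $\|f^{(k+1)}\|^2\le R$ satisfies, for $y\ge0$ and $0\le j\le k$,

$$\int_{|x|>y}(f^{(j)})^2\le C\mu^{4(k+1-j)/(2k+3)},\qquad \mu=\int_{|x|>y}f. \tag{3}$$

To see this, sum the interpolation inequality

$$\int_I(f^{(j)})^2\le Cw^{-2j-1}\Big(\int_If\Big)^2+Cw^{2(k+1-j)}\int_I(f^{(k+1)})^2$$

over a partition of $\{|x|>y\}$ into intervals $I$ of length $w=\mu^{2/(2k+3)}$.

Let $R_0$ be the infimum of $\|f^{(k+1)}\|^2$ over all nonnegative densities with $p$th moment at most $M$. By (3), a minimizing sequence is bounded in $H^{k+1}$. It is also tight, so the infimum is attained at some $f_*$. Scaling gives $R_0=c_{k,p}M^{-(2k+3)/p}$. We always assume $R>R_0$. By convexity,

$$\|(f-f_*)^{(k+1)}\|^2\le R-R_0,\qquad f\in\Sigma_p. \tag{4}$$

By rescaling, truncating and mollifying $f_*$, we obtain a density $g_0\in C_c^\infty$ with $p$th moment less than $M$ and with $\|g_0^{(k+1)}\|^2<R$ as close to $R_0$ as we wish. Mixing in a small multiple of $\exp(-\sqrt{1+x^2})$ gives a positive density $\bar g$ with the same two properties and with $\bar g'/\bar g$ bounded.

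Put

$$p_1=\frac{2k+3}{2k+1},\qquad p_2=\frac{2k+3}{4k+4}.$$

Theorems 1, 2, 4 and 5 below show that, as $T\to\infty$,

$$\mathcal R_T(\Sigma_p)\ \begin{cases}\sim P(k,R-R_0)\,T^{-\gamma},&p>p_1,\\ \asymp T^{-2kp/(2k+3)},&p\le p_1,\end{cases}$$

$$\mathcal R_T^{\rm tr}(\Sigma_p)\ \begin{cases}\sim P(k,R-R_0)\,T^{-\gamma},&p>p_2,\\ \asymp T^{-4kp/(2k+3-2p)},&p<p_2.\end{cases}$$

The constant is exact for each fixed $M$, and tends to $P(k,R)$ as $M\to\infty$. Note that $p_2<1<p_1$. Thus, under a first moment bound, the trend can be estimated with Pinsker's constant, although $f'$ cannot be estimated even at Pinsker's rate.

## 2. Lower Bounds

We begin with a local bound that holds for all controls.

**THEOREM 1.** *Let $f_0\in\mathcal F$, $\|f_0^{(k+1)}\|^2<R$, $\delta>0$ and $\Sigma=\Sigma(k,R)\cap V_\delta(f_0)$. Then*

$$\liminf_{T\to\infty}T^\gamma\min\{\mathcal R_T(\Sigma),\mathcal R_T^{\rm tr}(\Sigma)\}\ge P\big(k,R-\|f_0^{(k+1)}\|^2\big).$$

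*Proof.* As in [6], we apply the van Trees inequality to a trigonometric family. We localize the family in space, so that time gained in one place is lost in another. For $r>0$ let

$$\alpha=\Big(\frac{\pi rT(k+1)(2k+1)}{4k}\Big)^{1/(2k+1)},\quad\text{so that}\quad P(k,r)T^{-\gamma}=\frac{(2k+1)r}{\alpha^{2k}}=\frac{4k\alpha}{\pi(k+1)T}. \tag{5}$$

Fix $r<R-\|f_0^{(k+1)}\|^2$ and $\eta\in(0,1)$. Choose finitely many disjoint intervals $I_i$ of a common length $d$ such that the numbers $m_i=\inf_{I_i}f_0$ satisfy $1-\eta\le d\sum m_i\le1$. Let $\varphi_i$ be smooth and supported inside $I_i$, with $0\le\varphi_i\le1$ and $\int\varphi_i\ge(1-\eta)d$.

Let $e_{i,j}$ and $e_{i,-j}$ be the normalized sine and cosine on $I_i$ of frequency $\lambda_j=2\pi|j|/d$. Thus $e_{i,j}^2+e_{i,-j}^2=2/d$ on $I_i$. Using only the indices with $\eta\alpha\le\lambda_j<\alpha$, set

$$f_\theta=f_0-\sum_{i,j}\theta_{ij}\lambda_j^{-2}(\varphi_ie_{ij})'.$$

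This function has integral one. The prior is

$$\theta_{ij}=\sqrt{\tau_{ij}}\,\zeta_{ij},\qquad \tau_{ij}=\frac{4m_it_j}{T},\qquad t_j=(\alpha/\lambda_j)^k-1.$$

The $\zeta_{ij}$ are i.i.d. with a smooth compactly supported density, mean zero, variance one and Fisher information at most $1+\eta$.

There are $O(\alpha)$ coefficients, each $O(T^{-1/2})$. Hence, uniformly on the support of the prior,

$$\|f_\theta-f_0\|_\infty\le CT^{-1/2},\qquad \|f_\theta'-f_0'\|_\infty\to0,\qquad \|f_\theta'-f_0'\|^2\le CT^{-\gamma}. \tag{6}$$

The perturbations live on a fixed compact set, so $f_\theta\in V_\delta(f_0)$ for large $T$. The Leibniz and Parseval formulas give

$$\|(f_\theta-f_0)^{(k+1)}\|^2\le(1+o(1))\sum\lambda_j^{2k}\theta_{ij}^2 .$$

The last sum is bounded and has variance $O(1/\alpha)$. Its mean is at most

$$\frac{4+o(1)}{\pi T}\int_0^\alpha(\alpha^k\lambda^k-\lambda^{2k})\,d\lambda=r+o(1).$$

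Moreover $f_\theta-f_0\to0$ weakly in $H^{k+1}$, uniformly in $\theta$, so the cross term with $f_0^{(k+1)}$ tends to zero. Therefore $f_\theta\in\Sigma$ with prior probability tending to one.

By (6), we may project any estimator of $f_\theta'$ on a ball of radius $CT^{-\gamma/2}$ around $f_0'$. After this, the event $f_\theta\notin\Sigma$ contributes $o(T^{-\gamma})$ to the Bayes risk. It remains to bound that risk from below.

Fix a control. Let $\mathbb E$ denote expectation under the joint law of $(\theta,X)$, and let $T_i$ be the $\mathbb E$-mean time spent in $I_i$. The only property of the control that we use is $\sum T_i\le T$. The mean Fisher information for $\theta_{ij}$ is

$$\mathcal I_{ij}=\mathbb E\int_0^T\Big(\frac{\partial S_{f_\theta}}{\partial\theta_{ij}}(X_t)\Big)^2dt+O(1),$$

where the last term comes from $X_0$. The derivative vanishes off $I_i$ and equals $\varphi_ie_{ij}/(2f_0)+o(1)$ on $I_i$. Consequently, uniformly in $j$,

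$$\sum_im_i^2(\mathcal I_{i,j}+\mathcal I_{i,-j})\le\sum_i\frac{T_i}{2d}+o(T)\le\frac{T}{2d}+o(T). \tag{7}$$

The derivative of $\langle f_\theta',e_{ij}\rangle$ with respect to $\theta_{ij}$ is $\int\varphi_ie_{ij}^2+o(1)\ge1-\eta+o(1)$. The van Trees inequality [11] therefore gives

$$\mathbb E\langle\bar\vartheta-f_\theta',e_{ij}\rangle^2\ge\frac{(1-\eta)^2+o(1)}{Q_{ij}},\qquad Q_{ij}=\mathcal I_{ij}+\frac{1+\eta}{\tau_{ij}}.$$

For $j>0$ and large $T$, the Cauchy–Schwarz inequality and (7) yield

$$\sum_{i,\pm}\frac1{Q_{i,\pm j}}\ge\frac{(2\sum_im_i)^2}{\sum_{i,\pm}m_i^2Q_{i,\pm j}}\ge\frac{(1-\eta)^2}{1+\eta}\,\frac{8}{dT}\,\frac{t_j}{1+t_j}.$$

Summing over $j$ and using Bessel's inequality, we get

$$\mathbb E\|\bar\vartheta-f_\theta'\|^2\ge\frac{(1-\eta)^4+o(1)}{1+\eta}\,\frac{4\alpha}{\pi T}\int_\eta^1(1-x^k)\,dx.$$

Let $\eta\to0$ and $r\uparrow R-\|f_0^{(k+1)}\|^2$. By (5), this proves the bound for $\mathcal R_T$.

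Given a trend estimator $\bar S$, put $\bar\vartheta=2f_0\bar S$. By (6),

$$\|2f_\theta(\bar S-S_{f_\theta})\|\ge(1-o(1))\|\bar\vartheta-f_\theta'\|-CT^{-1/2},$$

and the bound for $\mathcal R_T^{\rm tr}$ follows. □

Taking $f_0=\bar g$ gives the lower bound $P(k,R-R_0)$ on $\Sigma_p$ for both risks. We also obtain the following extension of the lower bound of [6].

**COROLLARY 1.** *We have $\lim_{D\to\infty}\liminf_{T\to\infty}T^\gamma\mathcal R_T(\Sigma_D)\ge P(k,R)$.*

*Proof.* Let $f_0$ be a centred normal density and $f\in V_{1/2}(f_0)$. Then $|f'(x)|\le C(1+|x|)f_0(x)$. Also, $|H_x(y)|\le C/f_0(y)$ for $y$ between $0$ and $x$, and $|H_x(y)|\le C$ elsewhere. It follows that both expectations in (2) are at most $C(1+|x|)^3/f_0(x)$. Hence $\Sigma(k,R)\cap V_{1/2}(f_0)\subset\Sigma_D$ for large $D$. Apply Theorem 1 and let the variance of $f_0$ tend to infinity. □

For $k\ge2$, Theorem 2 of [6] shows that this bound is attained with $u=0$. The next result describes what the tails cost, and shows that bounded forces are not enough on $\Sigma_p$.

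**THEOREM 2.** *(a) For every $p>0$, $\liminf T^{2kp/(2k+3)}\mathcal R_T(\Sigma_p)>0$. This lower limit tends to infinity with $M$.*

*(b) If $p<p_2$, then $\liminf T^{4kp/(2k+3-2p)}\mathcal R_T^{\rm tr}(\Sigma_p)>0$.*

*(c) There is $c>0$ such that, for all $T$ and all $u_*<\infty$, both minimax risks on $\Sigma_p$ are at least $c$ if the controls are restricted to $|u_t|\le u_*$.*

*Proof.* We use the two-point bound [19, Ch. 2]. If the losses at $f_1$ and $f_2$ always add up to at least $\Delta$, then the maximal risk is at least

$$\frac\Delta2(1-{\rm TV})\ge\frac\Delta4e^{-{\rm KL}},$$

where TV and KL are the total variation distance and the Kullback–Leibler divergence of the two laws. For any control,

$${\rm KL}(\mathbf P_{f_1},\mathbf P_{f_2})=\int f_1\log\frac{f_1}{f_2}+\frac12\mathbf E_{f_1}\int_0^T(S_{f_1}-S_{f_2})^2(X_t)\,dt. \tag{8}$$

For a density $g$ and a mass $\mu$, write $v_{z,w}(x)=\mu w^{-1}g((x-z)/w)$.

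(a) We use a distant well whose mass cannot be measured. Take $g\in C_c^\infty$, $\mu=mT^{-p/2}$, $w=(\mu/\rho)^{2/(2k+3)}$ and $v=v_{\sqrt T,w}$. Then $\|v^{(k+1)}\|=C\rho$ and $\int|x|^pv\to m$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/3]$ and to $1/2$ on $[2/3,\infty)$. Define densities

$$f_1\propto\bar g+v,\qquad f_2\propto\psi(\cdot/\sqrt T)\,(\bar g+v).$$

They belong to $\Sigma_p$ for large $T$ if $\rho$ is small and $m<M-\int|x|^p\bar g$. We have $f_1\le2f_2$ and $|S_{f_1}-S_{f_2}|\le C/\sqrt T$, so (8) is bounded by an absolute constant. By considering the support of $v$, we find for large $T$

$$\|f_1'-f_2'\|^2\ge c\mu^2w^{-3}=c\rho^{6/(2k+3)}m^{4k/(2k+3)}T^{-2kp/(2k+3)}.$$

This proves the first claim. When $M\to\infty$, we can keep $\bar g$ and $\rho$ fixed and take $m=M/2$.

(b) Now we use a well that cannot be found. Let $g$ be the Cauchy density, which has a finite $p$th moment because $p<1$. Put $\mu=mA^{-p}$ and $w=A^{-2p/(2k+3)}$, where $A$ is determined by $T=c_0wA$. Let

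$$\phi=\bar g+v_{0,A},\qquad f_0\propto\phi,\qquad f_z\propto\phi+v_{z,w},\quad A\le z\le3A.$$

For small $m$ and large $T$, all these densities lie in $\Sigma_p$. With $v=v_{z,w}$,

$$2|S_{f_z}-S_{f_0}|\le\frac{|v'|}{v}+\frac{v}{\phi+v}\,\frac{|\phi'|}{\phi}\le\frac{2|x-z|}{w^2+(x-z)^2}+\frac CA.$$

Indeed, for $x\le A/2$ we have $v/\phi\le Cw/A$ and $|\phi'|/\phi\le C$. For $x>A/2$ we have $|\phi'|/\phi\le C/A$. Integrating (8) in $z$ gives

$$\frac1A\int_A^{3A}{\rm KL}(\mathbf P_{f_0},\mathbf P_{f_z})\,dz\le2\mu+\frac{CT}{wA}=Cc_0+o(1).$$

If $c_0$ is small, then for each control there is $z\in[A,2A]$ for which the divergences at $z$ and $z+w$ are both at most $1/8$. Then ${\rm TV}(\mathbf P_{f_z},\mathbf P_{f_{z+w}})\le1/2$. On $[z,z+w]$ both densities exceed $c\mu/w$, and their trends differ by at least $c/w$. We can therefore take

$$\Delta=c\mu^2w^{-3}\asymp A^{-4kp/(2k+3)}\asymp T^{-4kp/(2k+3-2p)}.$$

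(c) Let $[z,z+1]$ lie to the right of the support of $g_0$. Take densities $g_1,g_2\in C_c^\infty(z+1,\infty)$ which are positive and not proportional on a common closed interval. Let $w_n$ be a smooth positive density with Gaussian tails, proportional to $e^{-2nx}$ on $[z,z+1]$. Put

$$f_i=(1-a-\delta_n)g_0+ag_i+\delta_nw_n,\qquad i=1,2.$$

Here $a\in(0,1/4)$ is small and fixed, and $\delta_n\to0$ so fast that the $H^{k+1}$ norm and the $p$th moment of $\delta_nw_n$ tend to zero. For large $n$ both densities belong to $\Sigma_p$, and for either loss we can take $\Delta>0$ independent of $n$.

On $[z,z+1]$ the total drift is at most $u_*-n$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,z]$ and to $1$ on $[z+1,\infty)$. By Itô's formula, a path started to the left of $z$ reaches $z+1$ by time $T$ with probability at most

$$T\sup_x\big[\tfrac12\psi''(x)-(n-u_*)\psi'(x)\big].$$

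This tends to zero as $n\to\infty$, because $\psi''=0$ wherever $\psi'=0$. The two laws coincide on the event $\{\sup X<z+1\}$. Hence ${\rm TV}\le1/2$ for large $n$. □

## 3. From Steering to White Noise

A *quota* on $[-B,B]$ is a bounded piecewise continuous function $\ell$ with $\inf\ell>0$. It prescribes the time to be spent per unit length. We show that any quota which fits in the available time can be filled with certainty, whatever the trend.

**THEOREM 3.** *Fix $0=t_0<\dots<t_n=T$ and $B_1,\dots,B_n>0$. For each $i$, let $\ell_i$ be a quota on $[-B_i,B_i]$ with $\int\ell_i<t_i-t_{i-1}$. It may depend measurably on the earlier outputs $U_1,\dots,U_{i-1}$. There exist a control and statistics $U_i$, observed at time $t_i$, such that for every locally bounded Borel trend $S$ and every initial density,*

$$U_i(x)=2\int_0^xS(y)\,dy+Z_i(x),\qquad |x|\le B_i.$$

*Given the path up to $t_{i-1}$, the process $Z_i$ is continuous, centred and Gaussian, with $Z_i(0)=0$ and independent increments of variance $4\int_x^y\ell_i^{-1}$ over $[x,y]$.*

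*Proof.* We use two known devices. One is the drift of a conditioned Brownian motion, in the path-dependent form of Föllmer [10]. The other is the indexing of the noise by local time, from the asymptotic equivalence proofs of [7, 8]. The point of combining them is that an event enforced for $S=0$ remains enforced for every $S$.

Let $\mathbf W$ be the law of Brownian motion with a standard normal initial value, and $(\mathcal B_t)$ the canonical filtration. Local time always means occupation density.

**LEMMA 1.** *Let $\ell$ be a quota on $[-B,B]$ with $\int\ell<t$. With positive probability, a Brownian motion started at $x_0$ has local time $L_t\ge\ell$ on $[-B,B]$ and satisfies $\sup_{s\le t}|X_s|\le|x_0|+B+2$.*

*Proof.* Choose a continuous $\bar\ell\ge0$ on $[-B-1,B+1]$ which vanishes at the endpoints, with $\inf_{[-B,B]}(\bar\ell-\ell)>0$ and $\int\bar\ell<t$. Let $\delta\in(0,1)$. With positive probability the path reaches $-B-1$ within time $\delta$ while respecting the stated bound.

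Consider its subsequent passage to $B+1$. By the first Ray–Knight theorem [17, Ch. XI], the local time of this passage, read from $B+1$ leftwards, is the squared norm of a planar Brownian motion as far as $-B-1$. It then continues as a squared Bessel process of dimension zero.

With positive probability the first part is uniformly within $\delta$ of $\bar\ell$. The second part is then a martingale started below $\delta$. With probability at least $e^{-\delta/2}-1/2>0$, it dies within distance one and has integral at most $2\delta$. The duration of the passage is the integral of its local time. For small $\delta$ the quota is therefore filled before $t$. Finally, with positive probability the path stays within distance one of $B+1$ for the remaining time. □

We construct the stages in order. Let $L^i_t$ be the local time accumulated since $t_{i-1}$, and let $\Omega_i$ be the event that

$$L^i_{t_i}\ge\ell_i\ \text{ a.e. on }[-B_i,B_i],\qquad \sup_{[t_{i-1},t_i]}|X|\le|X_{t_{i-1}}|+B_i+2.$$

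Off $\Omega_1\cap\dots\cap\Omega_{i-1}$, we take for $\ell_i$ any fixed quota satisfying the time constraint. By Lemma 1, $\mathbf W(\Omega_i|\mathcal B_{t_{i-1}})>0$ almost surely. Define a continuous $\mathbf W$-martingale by $\Xi_0=1$ and

$$\Xi_t=\Xi_{t_{i-1}}\frac{\mathbf W(\Omega_i|\mathcal B_t)}{\mathbf W(\Omega_i|\mathcal B_{t_{i-1}})},\qquad t_{i-1}\le t\le t_i.$$

By martingale representation, $d\Xi_t=\kappa_tdX_t$. Take predictable versions, and set

$$u_t=(\kappa_t/\Xi_t)\,\mathbf 1_{\{\Xi_t>0\}}.$$

Under $\mathbf Q=\Xi_T\mathbf W$ all the events $\Omega_i$ hold and $\inf_t\Xi_t>0$. Hence $\int_0^Tu^2dt<\infty$. By Girsanov's theorem, $Y_t=X_t-X_0-\int_0^tu_sds$ is a $\mathbf Q$-Brownian motion.

Under $\mathbf Q$, the process $S(X_t)$ is bounded by a function of $X_0$. Therefore

$$\exp\Big\{\int_0^TS(X_t)\,dY_t-\frac12\int_0^TS(X_t)^2dt\Big\}$$

has conditional mean one given $X_0$. Multiply $\mathbf Q$ by this exponential and by the ratio of the initial densities. The resulting law $\mathbf P$ solves (1) and satisfies $\mathbf P\ll\mathbf Q$. So $u$ is a control, and $\mathbf P(\Omega_i)=1$ for every $S$.

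We now discard the time spent in excess of the quota. On stage $i$ let

$$\iota_t=\mathbf 1\{|X_t|\le B_i,\ L^i_t(X_t)<\ell_i(X_t)\}.$$

For bounded Borel $\varphi$, the occupation formula [17, Ch. VI] gives

$$\int_{t_{i-1}}^{t_i}\iota_t\,\varphi(X_t)\,dt=\int_{-B_i}^{B_i}\varphi\,\min(L^i_{t_i},\ell_i)=\int_{-B_i}^{B_i}\varphi\,\ell_i. \tag{9}$$

Let $\varphi_x$ be ${\rm sgn}(x)$ times the indicator of the interval between $0$ and $x$. Define

$$U_i(x)=2\int_{t_{i-1}}^{t_i}\iota_t\,\frac{\varphi_x(X_t)}{\ell_i(X_t)}\,dY_t .$$

This integral is defined under $\mathbf Q$, so it is the same statistic for all $S$. Under $\mathbf P$ we have $dY=S(X)dt+dW$. By (9), the first term contributes exactly $2\int_0^xS$.

Call the second contribution $Z_i(x)$. Any finite combination $\sum c_jZ_i(x_j)$ is the terminal value of a continuous local martingale $N$. By (9), its terminal bracket is $4\int(\sum c_j\varphi_{x_j})^2/\ell_i$, which is known at time $t_{i-1}$. Given $\mathcal B_{t_{i-1}}$, the process $\exp({\rm i}N+\langle N\rangle/2)$ is thus a bounded martingale. This yields the stated Gaussian law, and we take a continuous version. □

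## 4. Efficiency of Kernel-type Estimators

Put $r=R-R_0$ and define $\alpha$ by (5). As in [6], let $K$ be Pinsker's kernel, with Fourier transform $(1-|\lambda/\alpha|^k)_+$. Convolution with $K$ is a contraction of $L^2$, and Parseval's formula gives

$$\|K*v'-v'\|\le\alpha^{-k}\|v^{(k+1)}\|,\qquad 4\|K\|^2/T=2kr\alpha^{-2k}. \tag{10}$$

Fix $b\in(\gamma,1)$. The design has two parameters, $0<\varepsilon\le1/12$ and $1\le B\le\varepsilon\sqrt T$. The constants $C$ below depend on neither. We apply Theorem 3 with three stages, the first two on $[-B,B]$.

1. The first stage lasts $2\varepsilon T$. Its quota $\ell_1$ is proportional to $(1+|x|)^{1-2b}$, with $\int\ell_1=\varepsilon T$.
2. The second lasts $(1-4\varepsilon)T$. Its quota is $\ell_2=\ell_1+(1-6\varepsilon)T\tilde f_1$, where $\tilde f_i=e^{U_i}/\int_{-B}^Be^{U_i}$.
3. The third lasts $2\varepsilon T$ and is used only for the trend.

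Write $Z=Z_2$ and $G=\int_{-B}^Bfe^Z$, so that $\tilde f_2=fe^Z/G$. Let $\chi(x)=\chi_1(x/B)$, where $0\le\chi_1\le1$ is smooth, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. Our estimator of the derivative is

$$\hat\vartheta=K'*(\chi\tilde f_2)+f_*'-K*f_*'.$$

**THEOREM 4.** *If $p>p_1$, then $\lim T^\gamma\mathcal R_T(\Sigma_p)=P(k,R-R_0)$. If $0<p\le p_1$, then $\mathcal R_T(\Sigma_p)\asymp T^{-2kp/(2k+3)}$.*

*Proof.* The lower bounds were proved in Section 2. Write $|Y|_m=(\mathbf E_f|Y|^m)^{1/m}$ for a random variable, and $|Y|_m=(\mathbf E_f\|Y\|^m)^{1/m}$ for a random function. Put

$$q(x)=\min\{1,((1+|x|)/B)^b\},\qquad \nu=B/\sqrt{\varepsilon T}\le\sqrt\varepsilon.$$

For $i=1,2$, the conditional variance of $Z_i(x)$ is at most $4|\int_0^x\ell_1^{-1}|\le C\nu^2q(x)^2$. Using the reflection principle, we obtain for each fixed $m$

$$|e^{\pm Z_i(x)}-1|_m\le C\nu q(x),\qquad |e^{\|Z_i\|_\infty}-1|_m\le C\nu. \tag{11}$$

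**LEMMA 2.** *We have $K'*(\chi fe^Z)=K*(\chi f)'+N+\rho$, where $\mathbf E_fN=0$ and*

$$|N|_2^2\le(1+C\sqrt\varepsilon)\,2kr\alpha^{-2k},\qquad |N|_4\le C\alpha^{-k},\qquad |\rho|_4\le C\nu\|(\chi f)'q\|+CT^{-3/4}.$$

*Proof.* Condition on the first stage. Integrate by parts and apply Itô's formula to $e^Z$ in the space variable, moving away from zero on each half-line. This gives the decomposition with

$$N(x)=\int K(x-y)\,(\chi fe^Z)(y)\,dZ(y),$$

$$\rho=K*\big[(\chi f)'(e^Z-1)+2\,{\rm sgn}(\cdot)\,\chi fe^Z/\ell_2\big].$$

The pilot $\tilde f_1$ has small relative error even where $f$ is very small. More precisely, on $[-B,B]$,

$$\frac f{\ell_2}\le\frac{f}{(1-6\varepsilon)T\tilde f_1}\le\frac{e^{2\|Z_1\|_\infty}}{(1-6\varepsilon)T}. \tag{12}$$

The $L^2$-valued stochastic integral $N$ is a sum of two conditionally independent centred terms. Their total bracket is

$$4\|K\|^2\int\frac{\chi^2f^2e^{2Z}}{\ell_2}\le\frac{4\|K\|^2}{(1-6\varepsilon)T}\,e^{2\|Z_1\|_\infty+2\|Z\|_\infty}.$$

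The bounds on $N$ follow from (10), (11), the Itô isometry and the Burkholder inequality in Hilbert space.

The first part of $\rho$ is bounded by (11) and Minkowski's inequality. By (12), the second part has norm $|\cdot|_4$ at most $C\sqrt B/T\le CT^{-3/4}$. □

Now take $B=\varepsilon\sqrt T$, and let $a<b$ satisfy $0<a\le2kp/(2k+3)$. On $\Sigma_p$, inequality (3) gives

$$\int_{|x|>y}(f^2+f'^2)\le Cy^{-2a},\qquad y\ge1.$$

Summing over dyadic intervals, we find $\|fq\|+\|f'q\|\le CB^{-a}$. Since $q\ge1/2$ wherever $\chi\ne1$, and $a\le p$, it follows that

$$\|(\chi f)'q\|+\|(\chi f-f)'\|+\int fq\le CB^{-a}. \tag{13}$$

By (11), $|G-1|_8\le C\int fq$. For large $T$ we also have $1/G\le2e^{\|Z\|_\infty}$. Hence $|1/G-1|_4\le CB^{-a}$.

Put $\beta=K*(f-f_*)'-(f-f_*)'$. Then

$$\hat\vartheta-f'=(N+\beta)+\rho+K*(\chi f-f)'+(1/G-1)\,K'*(\chi fe^Z).$$

By (4) and (10), $\|\beta\|^2\le r\alpha^{-2k}$. As $N$ is centred, Lemma 2 and (5) give

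$$|N+\beta|_2^2\le(1+C\sqrt\varepsilon)P(k,r)T^{-\gamma}.$$

Lemma 2 also gives $|K'*(\chi fe^Z)|_4\le C$. Using (13), we conclude that uniformly on $\Sigma_p$

$$|\hat\vartheta-f'|_2\le(1+C\sqrt\varepsilon)\sqrt{P(k,r)}\;T^{-\gamma/2}+C\varepsilon^{-a}T^{-a/2}.$$

If $p>p_1$, we can choose $a>\gamma$. We then let $T\to\infty$ and $\varepsilon\to0$, in this order. If $p\le p_1$, we take $a=2kp/(2k+3)\le\gamma$ and keep $\varepsilon$ fixed. □

The threshold $p_1$ arises because the mass of a well farther away than $\sqrt T$ cannot be measured. The trend in a well does not depend on its mass, so it can be estimated much farther out.

**THEOREM 5.** *If $p>p_2$, then $\lim T^\gamma\mathcal R_T^{\rm tr}(\Sigma_p)=P(k,R-R_0)$. If $0<p<p_2$, then $\mathcal R_T^{\rm tr}(\Sigma_p)\asymp T^{-4kp/(2k+3-2p)}$.*

*Proof.* Again only the upper bounds remain. We first construct an estimator which needs no normalizing constant.

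Let $J$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. Put $J_h=h^{-1}J(\cdot/h)$. For $0<h\le1\le A$ and a fixed $s>0$, $s\ne1$, consider the quota

$$\ell(x)=hA^s(1+|x|)^{-s}\quad\text{on }[-A-1,A+1].$$

It satisfies $\int\ell\le ChA^{\max(s,1)}$. If $U$ is its output in Theorem 3, set

$$\check S(x)=\tfrac12\,\mathbf 1_{\{|x|\le A\}}\int J_h'(x-y)\,e^{U(y)-U(x)}dy.$$

**LEMMA 3.** *For $f\in\Sigma_p$ and $z\ge0$,*

$$\mathbf E_f\int_{|x|>z}4f^2(\check S-S_f)^2\le Ch^{2k}+\frac{C}{h^2A^s}\int_{z-1\le|y|\le A+1}f^2(1+|y|)^s\,dy+CA^{-4kp/(2k+3)}.$$

*Proof.* The last term bounds $\int_{|x|>A}f'^2$, by (3). Let $\check Z$ be the noise in $U$. For $|x|\le A$,

$$2f(x)\check S(x)=J_h*f'(x)+\int J_h'(x-y)f(y)\big(e^{\check Z(y)-\check Z(x)}-1\big)dy.$$

We have $\|J_h*f'-f'\|\le Ch^k$. For $|y-x|\le h$, the variance of $\check Z(y)-\check Z(x)$ is at most $CA^{-s}(1+|y|)^s\le C$. Thus

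$$|e^{\check Z(y)-\check Z(x)}-1|_2\le CA^{-s/2}(1+|y|)^{s/2}.$$

Apply the inequalities of Minkowski and Young, with $\int|J_h'|=C/h$. □

By (3), $\int_{|x|>y}f^2\le Cy^{-p/p_2}$ on $\Sigma_p$.

Suppose first that $p<p_2$. Use a single stage with

$$p/p_2<s<1,\qquad h=A^{-2p/(2k+3)},\qquad hA=cT,$$

where $c$ is small enough for the quota to fit. For $z=0$, the integral in Lemma 3 is at most $CA^{s-p/p_2}=CA^sh^{2k+2}$. All three terms are then $O(h^{2k})$, and $h^{2k}\asymp T^{-4kp/(2k+3-2p)}$.

Suppose now that $p>p_2$. Use the three-stage design with a large *fixed* $B$. In the third stage take

$$1<s<p/p_2,\qquad h=\varepsilon/\alpha,\qquad A^s=c\alpha T,$$

with $c$ so small that $\int\ell\le\varepsilon T$. Define $\hat S=\hat\vartheta/(2\tilde f_2)$ for $|x|\le B/2$, and $\hat S=\check S$ elsewhere. Below, $\omega(B)$ denotes quantities independent of $f$, $T$ and $\varepsilon$ that tend to zero as $B\to\infty$.

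Since $\alpha T\asymp\alpha^{2k+2}$ and $s<p/p_2$, the last term in Lemma 3 is $o(\alpha^{-2k})$. The region $|x|>B/2$ therefore contributes at most

$$\big(C\varepsilon^{2k}+\varepsilon^{-2}\omega(B)+o(1)\big)T^{-\gamma} \tag{14}$$

to the risk. For $|x|\le B/2$ we have $f'=(\chi f)'$, and Lemma 2 gives

$$2f(\hat S-S_f)=e^{-Z}\big[N+\beta_\chi+\rho+(G-1)(f_*'-K*f_*')\big]+(e^{-Z}-1)f',$$

where $\beta_\chi=K*(\chi f-f_*)'-(\chi f-f_*)'$.

Write $\chi f-f_*=\chi(f-f_*)-(1-\chi)f_*$. The class is bounded in $H^{k+1}$, so the Leibniz formula, (4) and (10) give

$$\|\beta_\chi\|\le(\sqrt r+\omega(B))\,\alpha^{-k}.$$

For fixed $B$ and $\varepsilon$ we have $\nu=O(T^{-1/2})$. Hence $|\rho|_4$ and $|e^{\|Z\|_\infty}-1|_4$ are $O(T^{-1/2})$, and $|G-1|_4\le MB^{-p}+o(1)$. Also $\|f_*'-K*f_*'\|\le C\alpha^{-k}$. The central region thus contributes at most

$$\big((1+C\sqrt\varepsilon)P(k,r)+\omega(B)+o(1)\big)T^{-\gamma}. \tag{15}$$

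Add (14) and (15), and let $T\to\infty$, $B\to\infty$ and $\varepsilon\to0$, in this order. □

## 5. Estimation of the Density

For the value $f(x)$, the passive efficiency bound is $4f(x)^2\,\mathbf EH_x(\xi)^2$ under the regularity conditions of [13]. Steering replaces the second moment of $H_x(\xi)$ by the square of its first absolute moment, which is

$$\mathbf E|H_x(\xi)|=\int|F-\mathbf 1_{(x,\infty)}|=\mathbf E|\xi-x|.$$

The gain is always strict in $\mathcal F$. Indeed, equality would force $f\propto|F-\mathbf 1_{(x,\infty)}|$, and such a density is not differentiable at $x$. A variance of this form arises in [3] for the best fixed bias of a known potential. Here it is a bound over all controls and estimators, with $f$ unknown.

**THEOREM 6.** *Let $f_0\in\mathcal F$ have a finite first moment, and let $x\in\mathbb R$. Then*

$$\lim_{\delta\to0}\liminf_{T\to\infty}\ \inf_{u,\bar f}\sup_{f\in V_\delta(f_0)}T\,\mathbf E_f(\bar f-f(x))^2=4f_0(x)^2\Big(\int|y-x|f_0(y)\,dy\Big)^2,$$

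*and the same holds with $\limsup$ in place of $\liminf$.*

*Proof.* Let $\psi$ be continuous and compactly supported, with $|\psi|\le1$. For small $\theta$, the density $f_\theta$ with trend $S_{f_0}+\theta\psi$ lies in $V_\delta(f_0)$. Under any control, the Fisher information for $\theta$ is at most $T+C$. Moreover

$$\partial_\theta f_\theta(x)=2f_\theta(x)\int\psi\,(F_\theta-\mathbf 1_{(x,\infty)}).$$

Apply the van Trees inequality with a prior concentrated near zero, and let $\psi(y)$ tend to ${\rm sgn}(x-y)$. This proves the lower bound.

For the upper bound take $B=\varepsilon\sqrt T$. Put $Q(y)=\int_{-B}^yf$ for $y<x$ and $Q(y)=\int_y^Bf$ for $y\ge x$. Define $\tilde Q$ in the same way from $\tilde f_1$. In the second quota of Section 4, replace $\tilde f_1$ by $\tilde Q/\int\tilde Q$, which is at least $e^{-2\|Z_1\|_\infty}Q/\int Q$. The bounds (11) remain valid.

We estimate $f(x)$ by $\tilde f_2(x)=f(x)/\Gamma$, where

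$$\Gamma=\int_{-B}^Bfe^{Z-Z(x)}=1+\Lambda+\rho,\qquad \Lambda=\int_{-B}^Bf\,(Z-Z(x)).$$

Given the first stage, $\Lambda$ is centred normal with variance

$$4\int\frac{Q^2}{\ell_2}\le\frac{4e^{2\|Z_1\|_\infty}}{(1-6\varepsilon)T}\Big(\int|y-x|f(y)\,dy\Big)^2.$$

Taylor's formula gives $|\rho|_4\le C\big(q(x)^2+\int fq^2\big)$. Since $2b>1$, the function $Bq(y)^2$ is at most $1+|y|$ and tends to zero pointwise. By dominated convergence, $|\rho|_4=o(T^{-1/2})$ uniformly on $V_\delta(f_0)$.

Finally, (11) gives $|\Gamma-1|_8\to0$, and $1/\Gamma\le2e^{2\|Z\|_\infty}$ for large $T$. Hence $|1/\Gamma-1|_4\to0$, and

$$|\tilde f_2(x)-f(x)|_2=f(x)|\Lambda|_2+o(T^{-1/2}).$$

Let $T\to\infty$, then $\varepsilon\to0$ and $\delta\to0$. □

## 6. Remarks

1. A bound on the second moment suffices in Theorems 4 and 5 for every $k\ge1$, since $p_1\le5/3$. For $p=2$, the centre $f_*$ is Terrell's smoothest density [18], proportional to $(1-x^2/a^2)_+^{k+2}$ for a suitable $a$.

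2. The control of Theorem 3 is not given in closed form, and by Theorem 2(c) no bounded control can replace it on $\Sigma_p$. Its energy adjusts to the trend that it meets. Itô's formula gives
$$\log\Xi_t=\int_0^tu\,dW+\frac12\int_0^t\big[(S(X_s)+u_s)^2-S(X_s)^2\big]ds.$$
For a single stage, $\Xi_t\le1/\mathbf W(\Omega_1|X_0)$. Localization then yields
$$\mathbf E\Big[\int_0^T(S(X_t)+u_t)^2dt\,\Big|\,X_0\Big]\le2\log\frac1{\mathbf W(\Omega_1|X_0)}+\mathbf E\Big[\int_0^TS(X_t)^2dt\,\Big|\,X_0\Big].$$

3. At $p=p_1$ the derivative is estimated at Pinsker's rate, but Theorem 2(a) shows that Pinsker's constant is exceeded for large $M$. We have not determined the exact constants for the derivative when $p\le p_1$ or for the trend when $p<p_2$. The rate for the trend at $p=p_2$ is also left open.
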